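\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{On the Error Bound for Frequency-Weighted\\ Extended Balanced Truncation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bound of Anand and Sandberg for frequency-weighted extended balanced truncation. The setting is theirs: a stable discrete-time plant, stable weights, and solutions of the extended Lyapunov inequalities whose slack matrices are symmetric and block diagonal. One test vector for each inequality removes the Lyapunov matrix. The error caused by deleting a state has rank at most one at each frequency, and the two resulting inequalities bound its two factors. No storage function and no earlier truncation theorem is needed. The argument also proves that the reduced model is stable.
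\end{abstract}

\section{Introduction}

Balanced truncation approximates a stable linear time-invariant plant by choosing coordinates in which two Gramians are equal and diagonal, and discarding the states with small diagonal entries. The error is at most twice the sum of the discarded entries \citep{enns,glover}. This paper concerns the proof of the corresponding bound for frequency-weighted (FW) extended balanced truncation.

With weights, a bound of the same form holds if the Gramians are replaced by block-diagonal solutions of the Lyapunov inequalities (LIs) of the weighted plant \citep{zdc,oh}. Extended LIs, which contain additional slack matrices, come from the work of \citet{deoliveira} on discrete-time (DT) controller synthesis. \citet{sandberg08,sandberg10} showed that the bound remains valid when one balances the slack matrices. \citet{anand} combined the two ideas. They proved that the extended LIs of a stable weighted plant have block-diagonal solutions, and that each solution with symmetric block-diagonal slack matrices gives a bound on the weighted error.

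That bound is their main theorem. Its proof is a reduction to Theorem~2 of \citet{sandberg10}, which contains the actual estimate and rests on dissipativity theory. \citet{borja} follow the dissipativity route in continuous time (CT), and they contrast it with the transfer-function analysis used for ordinary balanced truncation. We observe that the transfer-function analysis does apply to the DT extended LIs, and that it takes only a few lines. The contributions are as follows.
\begin{enumerate}
\item We prove the DT error bound of \citet{anand} under their hypotheses, together with stability of the reduced model, using only elementary matrix algebra (Theorem~\ref{thm:main}).
\item For completeness, we recover their two existence theorems from one standard scaling argument (Theorem~\ref{thm:exist}), and their CT bound from the bilinear transformation (Corollary~\ref{cor:ct}).
\end{enumerate}
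The bounds themselves are not new, and the tools are classical. The cancellation of the Lyapunov matrices is the easy direction of the Kalman--Yakubovich--Popov lemma \citep{rantzer}, and the link between slack variables and positive realness is known in robust stability analysis \citep{henrion}. Factoring the error and estimating the factors frequency by frequency is the method of \citet{enns}; see also \citet[Theorem~7.3]{zdg}. The form of the partitioned-inverse identity that we use appears, for orthogonal projections, in \citet[Theorem~2]{leiter}. What we add is their combination: the extended LIs yield exactly the inequalities that Enns' method requires. We know of no earlier proof of the extended bound along these lines.

\emph{Outline:} Section~\ref{sec:problem} sets up the problem and recalls the existing proof. Section~\ref{sec:ebt} states the theorems. Section~\ref{sec:discussion} compares the proofs and treats CT plants. Section~\ref{sec:example} contains an example, and Section~\ref{sec:con} concludes. The proofs are in the appendix; that of the main theorem is Appendix~\ref{app:main}.

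\emph{Notation:} The transpose and conjugate transpose of $X$ are $X^T$ and $X^*$, and $\bar\sigma(X)$ is its largest singular value. We write $X\succ0$ for a symmetric positive definite matrix and $|x|$ for the Euclidean norm of a complex vector. For a stable transfer function $H$, $\|H\|_\infty$ is the supremum of $\bar\sigma(H)$ over the unit circle in DT, and over the imaginary axis in CT. State-space matrices and solutions of LIs are real.

\section{Problem description}\label{sec:problem}

Let $G(z)=D+C(zI-A)^{-1}B$ be a DT plant with $n$ states and any number of inputs and outputs. Let the input weight $W_i$ and the output weight $W_o$ have realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$, with $q$ states in total.

\begin{ass}\label{ass:stable}
All eigenvalues of $A$, $A_i$ and $A_o$ lie in the open unit disc, that is, these matrices are Schur stable.
\end{ass}

The aim is to bound $\|W_o(G-G_r)W_i\|_\infty$ for a model $G_r$ obtained by truncation. Truncation keeps $D$, which therefore cancels in the error. Accordingly we use the series connection $W_o(G-D)W_i$, realized by
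\begin{equation}\label{eq:cascade}
\tilde A=\begin{bmatrix}A_o&0&B_oC\\0&A_i&0\\0&BC_i&A\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0\\B_i\\BD_i\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}C_o&0&D_oC\end{bmatrix}.
\end{equation}
Exchanging the last two groups of states makes $\tilde A$ block triangular, so its eigenvalues are those of $A_o$, $A_i$ and $A$.

The extended LIs for \eqref{eq:cascade} are
\begin{equation}\label{eq:eli}
\begin{bmatrix}
\tilde P&\tilde A\tilde R&\tilde B\\
\tilde R\tilde A^T&2\tilde R-\tilde P&0\\
\tilde B^T&0&I
\end{bmatrix}\succ0,\qquad
\begin{bmatrix}
2\tilde N-\tilde Q&\tilde N\tilde A&0\\
\tilde A^T\tilde N&\tilde Q&\tilde C^T\\
0&\tilde C&I
\end{bmatrix}\succ0.
\end{equation}
As in \citet{anand}, the slack matrices are symmetric and block diagonal:
\begin{equation}\label{eq:structure}
\tilde R=\tilde R^T=\diag(R_{oi},R),\qquad
\tilde N=\tilde N^T=\diag(N_{oi},N),\qquad R,N\in\mathbb R^{n\times n}.
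\end{equation}
No block structure is required of the Lyapunov matrices $\tilde P$ and $\tilde Q$.

\subsection{The existing approach to the error bound}\label{sec:existing}

\citet{anand} balance both the weight states and the plant states. They then recognize the weighted reduced model as an extended balanced truncation of \eqref{eq:cascade}, and invoke \citet[Theorem~2]{sandberg10}.

The dissipativity method behind such theorems is written out in CT by \citet[Section~3.1 of the arXiv version]{borja}, who model it on Sandberg's DT work. The reduced model is embedded in the full state space by means of an auxiliary input. A storage function is formed from the difference and the sum of the two state trajectories, weighted by one Lyapunov matrix and the inverse of the other. Two dissipation inequalities are derived and combined so that the terms containing the auxiliary input cancel. Integration over time bounds the induced gain of the error for one deleted state, and the argument is then iterated.

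\section{Extended balanced truncation}\label{sec:ebt}

We first record that the extended LIs can always be solved with the required structure.

\begin{thm}[{\citealp[Theorems~1 and~2]{anand}}]\label{thm:exist}
Under Assumption~\ref{ass:stable}, there are $\tilde P,\tilde Q\succ0$, block diagonal with blocks of sizes $q$ and $n$, such that
\begin{equation}\label{eq:li}
\tilde P-\tilde A\tilde P\tilde A^T\succ\tilde B\tilde B^T,\qquad
\tilde Q-\tilde A^T\tilde Q\tilde A\succ\tilde C^T\tilde C.
\end{equation}
With $\tilde R=\tilde P$ and $\tilde N=\tilde Q$, they satisfy \eqref{eq:eli} and \eqref{eq:structure}.
\end{thm}

The main theorem applies to every solution of \eqref{eq:eli}--\eqref{eq:structure}, and its proof does not use Theorem~\ref{thm:exist}.

\begin{thm}[{cf.\ \citealp[Theorem~3]{anand}}]\label{thm:main}
Let Assumption~\ref{ass:stable} hold, and let $\tilde P,\tilde Q\succ0$ and $\tilde R,\tilde N$ satisfy \eqref{eq:eli} and \eqref{eq:structure}. Then the eigenvalues of $RN$ are positive. If $\sigma_1,\dots,\sigma_n$ are their square roots, listed in any order, there is an invertible $S$ with
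\begin{equation}\label{eq:balance}
SRS^T=S^{-T}NS^{-1}=\Sigma:=\diag(\sigma_1,\dots,\sigma_n).
\end{equation}
For any such $S$ and any $0\le r\le n$, let $G_r$ be obtained from $(SAS^{-1},SB,CS^{-1},D)$ by keeping the first $r$ states. Then the state matrix of $G_r$ is Schur stable, and
\begin{equation}\label{eq:bound}
\|W_o(G-G_r)W_i\|_\infty\le2\sum_{k=r+1}^n\sigma_k .
\end{equation}
\end{thm}

\begin{rem}
The statement in \citet{anand} includes a strict inequality between $\sigma_r$ and $\sigma_{r+1}$. Theorem~\ref{thm:main} covers every ordering and every cut, including a cut between equal values. Decreasing order gives the smallest bound.
\end{rem}

\section{Discussion}\label{sec:discussion}

We first explain where the simplification comes from, and then turn to CT plants.

\subsection{Comparison with the existing proof}

Fix $|z|=1$ and put $M=I-\bar z\tilde A$. Apart from the positivity of $\tilde R$ and $\tilde N$, all that the proof takes from \eqref{eq:eli} is
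\[
|\tilde B^Tx|^2<2\re\,x^*M\tilde Rx,\qquad
|\tilde Cx|^2<2\re\,x^*\tilde NMx\qquad(x\ne0).
\]
These are ordinary \emph{continuous-time} LIs for the complex matrix $-M$, with the slack matrices in the role of Gramians. This is why Enns' CT method applies to the DT extended problem.

The matrices $\tilde P$ and $\tilde Q$ have disappeared, so they are never inverted, partitioned or carried to the reduced model. The two inequalities pass to all truncations by restriction. Evaluated at an eigenvector, the second gives stability. Evaluated at the last row and the last column of $M^{-1}$, they bound the error for one deleted state. These substitutions replace the auxiliary system, the storage function, the dissipation inequalities and the passage from time to frequency in Section~\ref{sec:existing}. The weight states also need no balancing.

\subsection{Continuous-time plants}

For $\kappa>0$, the bilinear transformation sends a CT realization with Hurwitz state matrix to a DT realization:
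\begin{equation}\label{eq:tustin}
(A,B,C,D)\mapsto(2E-I,\;2\kappa EB,\;CE,\;D+\kappa CEB),\qquad E=(I-\kappa A)^{-1}.
\end{equation}
The CT procedure of \citet[Algorithm~3]{anand} is built on this map. Its bound follows from the same proof.

\begin{cor}\label{cor:ct}
Let $G$, $W_i$ and $W_o$ be CT systems with Hurwitz state matrices, and let $\kappa>0$. Form \eqref{eq:cascade} from their realizations and apply \eqref{eq:tustin}. Suppose that \eqref{eq:eli} and \eqref{eq:structure} hold for the resulting matrices. Apply \eqref{eq:tustin} to the plant, change coordinates by an $S$ satisfying \eqref{eq:balance}, keep the first $r$ states, and invert \eqref{eq:tustin}. The resulting CT model $G_r$ is well defined and stable, and it satisfies \eqref{eq:bound}.
\end{cor}

\section{Example}\label{sec:example}

The following example can be checked by hand. It shows that the constant in \eqref{eq:bound} is sharp, and that the slack matrices need not solve the ordinary LIs \eqref{eq:li}.

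\begin{exmp}
Let $W_i=W_o=1$ and $(A,B,C,D)=(a,1,1,0)$ with $0\le a<1$. Take $\tilde R=\tilde N=\sigma$ and $\tilde P=\tilde Q=\sigma+\frac12$. After a Schur complement, both inequalities in \eqref{eq:eli} read
\[
\begin{bmatrix}\sigma-\frac12&a\sigma\\a\sigma&\sigma-\frac12\end{bmatrix}\succ0,
\qquad\text{that is,}\qquad 2\sigma>\frac1{1-a}.
\]
For $r=0$ the error is $\|G\|_\infty=1/(1-a)$, so the bound $2\sigma$ can be arbitrarily close to it. In contrast, $\sigma$ solves \eqref{eq:li} only if $2\sigma>2/(1-a^2)$, a threshold larger by the factor $2/(1+a)$.
\end{exmp}

\section{Conclusions}\label{sec:con}

On the unit circle, the extended LIs imply two Lyapunov inequalities for the slack matrices alone. When these matrices are symmetric and block diagonal, the FW error bound follows from a rank-one identity for the inverse of a matrix and the triangle inequality. The choice of slack matrices that make the bound small is a separate question, for which we refer to the algorithms of \citet{anand}.

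\begin{thebibliography}{99}

\bibitem[Anand and Sandberg(2025)]{anand}
Anand, S.C. and Sandberg, H. (2025). On frequency-weighted extended balanced truncation. arXiv:2512.02298.

\bibitem[Borja et~al.(2023)]{borja}
Borja, P., Scherpen, J.M.A., and Fujimoto, K. (2023). Extended balancing of continuous LTI systems: a structure-preserving approach. \emph{IEEE Transactions on Automatic Control}, 68, 257--271. arXiv:2001.00651.

\bibitem[de~Oliveira et~al.(2002)]{deoliveira}
de Oliveira, M.C., Geromel, J.C., and Bernussou, J. (2002). Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems. \emph{International Journal of Control}, 75, 666--679.

\bibitem[Enns(1984)]{enns}
Enns, D.F. (1984). Model reduction with balanced realizations: an error bound and a frequency weighted generalization. In \emph{Proc.\ 23rd IEEE Conference on Decision and Control}, 127--132.

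\bibitem[Glover(1984)]{glover}
Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{International Journal of Control}, 39, 1115--1193.

\bibitem[Henrion et~al.(2003)]{henrion}
Henrion, D., Arzelier, D., and Peaucelle, D. (2003). Positive polynomial matrices and improved LMI robustness conditions. \emph{Automatica}, 39, 1479--1485.

\bibitem[Leiter and Zelazo(2026)]{leiter}
Leiter, N. and Zelazo, D. (2026). Interface-preserving $\mathcal H_\infty$ model reduction of network systems. arXiv:2611.12583.

\bibitem[Oh and Kim(2002)]{oh}
Oh, D.C. and Kim, J.H. (2002). A simple frequency weighted model reduction using structurally balanced truncation: existence of solutions. \emph{International Journal of Control}, 75.

\bibitem[Rantzer(1996)]{rantzer}
Rantzer, A. (1996). On the Kalman--Yakubovich--Popov lemma. \emph{Systems \& Control Letters}, 28, 7--10.

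\bibitem[Sandberg(2008)]{sandberg08}
Sandberg, H. (2008). Model reduction of linear systems using extended balanced truncation. In \emph{Proc.\ American Control Conference}.

\bibitem[Sandberg(2010)]{sandberg10}
Sandberg, H. (2010). An extension to balanced truncation with application to structured model reduction. \emph{IEEE Transactions on Automatic Control}, 55, 1038--1043.

\bibitem[Zhou et~al.(1995)]{zdc}
Zhou, K., D'Souza, C., and Cloutier, J.R. (1995). Structurally balanced controller order reduction with guaranteed closed loop performance. \emph{Systems \& Control Letters}, 24, 235--242.

\bibitem[Zhou et~al.(1996)]{zdg}
Zhou, K., Doyle, J.C., and Glover, K. (1996). \emph{Robust and Optimal Control}. Prentice Hall.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:exist}}

We use the usual scaling argument for block-triangular matrices. If $F$ is Schur stable, then $X=\sum_{j\ge0}(F^T)^jF^j$ satisfies $X-F^TXF=I$, so $\bar\sigma(X^{1/2}FX^{-1/2})<1$. Let $T_o,T_i,T_p$ be the matrices $X^{1/2}$ for $F=A_o,A_i,A$, and put
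\[
T=\diag(\varepsilon^2T_o,\;T_i,\;\varepsilon T_p),\qquad K=T\tilde AT^{-1}.
\]
The diagonal blocks of $K$ are strict contractions independent of $\varepsilon$, and its other blocks are $O(\varepsilon)$. Fix $\varepsilon>0$ so small that $\bar\sigma(K)<1$. For $\tilde P=c\,T^{-1}T^{-T}$ and $\tilde Q=c\,T^TT$, the left sides in \eqref{eq:li} are
\[
c\,T^{-1}(I-KK^T)T^{-T}\qquad\text{and}\qquad c\,T^T(I-K^TK)T.
\]
Each is $c$ times a positive definite matrix, so \eqref{eq:li} holds for large $c$. When $\tilde R=\tilde P$ and $\tilde N=\tilde Q$, Schur complements show that \eqref{eq:eli} is equivalent to \eqref{eq:li}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Coordinates.} The diagonal blocks of \eqref{eq:eli} give $2\tilde R\succ\tilde P\succ0$ and $2\tilde N\succ\tilde Q\succ0$. Thus $RN$ is similar to $R^{1/2}NR^{1/2}\succ0$. Write the latter as $U\Sigma^2U^T$ with $U$ orthogonal. Then $S=\Sigma^{1/2}U^TR^{-1/2}$ satisfies \eqref{eq:balance}.

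Given any $S$ satisfying \eqref{eq:balance}, put $T=\diag(I_q,S)$. Congruence by $\diag(T,T,I)$ and $\diag(T^{-T},T^{-T},I)$, respectively, turns \eqref{eq:eli} into the same inequalities for the transformed plant. We may therefore assume that $S=I$ and $R=N=\Sigma$.

For $0\le k\le n$, let $\tilde A_k,\tilde B_k,\tilde C_k,\tilde R_k,\tilde N_k$ be the submatrices belonging to the first $q+k$ states. For $|z|=1$, put $M_k=I-\bar z\tilde A_k$. The triple $(\tilde A_k,\tilde B_k,\tilde C_k)$ is \eqref{eq:cascade} with $G_k$ in place of $G$. Hence, whenever $M_k$ is invertible,
\begin{equation}\label{eq:transfer}
\big(W_o(G_k-D)W_i\big)(z)=\bar z\,\tilde C_kM_k^{-1}\tilde B_k .
\end{equation}

\medskip
\emph{Step 1: eliminating $\tilde P$ and $\tilde Q$.} For $0\ne x\in\mathbb C^{q+n}$, evaluate the two Hermitian forms in \eqref{eq:eli} at the column vectors
\[
(x,\,-\bar zx,\,-\tilde B^Tx)\qquad\text{and}\qquad(-zx,\,x,\,-\tilde Cx),
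\]
respectively. Since $|z|=1$, the terms in $\tilde P$ and $\tilde Q$ cancel. What remains is the case $k=n$ of
\begin{equation}\label{eq:key}
|\tilde B_k^Tx|^2<2\re\,x^*M_k\tilde R_kx,\qquad
|\tilde C_kx|^2<2\re\,x^*\tilde N_kM_kx\qquad(0\ne x\in\mathbb C^{q+k}).
\end{equation}
Because $\Sigma$ is diagonal, $\tilde R$ and $\tilde N$ preserve the space of vectors supported on the first $q+k$ entries. Restricting to that space gives \eqref{eq:key} for every $k$.

If $\tilde A_kx=\lambda x$ with $x\ne0$, choose $z$ with $\bar z\lambda=|\lambda|$. Then \eqref{eq:key} gives $(1-|\lambda|)\,x^*\tilde N_kx>0$, so $|\lambda|<1$. Hence $\tilde A_k$, and with it the state matrix of $G_k$, is Schur stable. In particular, $M_k$ is invertible for all $|z|=1$.

\medskip
\emph{Step 2: deleting one state.} Fix $|z|=1$ and $1\le k\le n$. Let $e$ be the last standard basis vector of $\mathbb C^{q+k}$, so that $\tilde R_ke=\tilde N_ke=\sigma_ke$. Denote the last column, last row and last diagonal entry of $M_k^{-1}$ by
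\[
v=M_k^{-1}e,\qquad w^*=e^TM_k^{-1},\qquad h=e^Tv=w^*e .
\]
Then $w^*M_k\tilde R_kw=v^*\tilde N_kM_kv=\sigma_k\bar h$, and \eqref{eq:key} gives
\begin{equation}\label{eq:factors}
|\tilde B_k^Tw|^2<2\sigma_k|h|,\qquad|\tilde C_kv|^2<2\sigma_k|h| .
\end{equation}
In particular $h\ne0$. Moreover,
\begin{equation}\label{eq:rankone}
M_k^{-1}-\frac{vw^*}{h}=\begin{bmatrix}M_{k-1}^{-1}&0\\0&0\end{bmatrix}.
\end{equation}
Indeed, the left side $Y$ satisfies $Ye=0$ and $e^TY=0$, so $Y=\diag(Y_1,0)$, and the leading block of $M_kY=I-ew^*/h$ reads $M_{k-1}Y_1=I$.

By \eqref{eq:transfer} and \eqref{eq:rankone},
\[
\big(W_o(G_k-G_{k-1})W_i\big)(z)=\frac{\bar z}{h}\,(\tilde C_kv)(\tilde B_k^Tw)^* .
\]
The largest singular value of this matrix is $|\tilde C_kv|\,|\tilde B_k^Tw|/|h|$, which is less than $2\sigma_k$ by \eqref{eq:factors}. Since $G_n=G$, summing over $k=r+1,\dots,n$ and taking the supremum over $z$ proves \eqref{eq:bound}. \qed

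\section{Proof of Corollary~\ref{cor:ct}}

Regard $\dot x=Ax+Bu$, $y=Cx+Du$ as linear relations among $x,\dot x,u,y$, and substitute $\xi=x-\kappa\dot x$ and $\xi^+=x+\kappa\dot x$. Solving for $\xi^+$ and $y$ in terms of $\xi$ and $u$ gives \eqref{eq:tustin}. The relation $\dot x=sx$ becomes $\xi^+=z\xi$ with $z=(1+\kappa s)/(1-\kappa s)$, so the DT transfer function at $z$ equals the CT one at $s$.

The substitution acts on each state separately and leaves inputs and outputs unchanged. It therefore commutes with series connection. Thus the transformed matrices $(\tilde A,\tilde B,\tilde C)$ are those of the series connection of the transforms of $W_i$, $G-D$ and $W_o$.

The middle system now has a feedthrough term $D_0=\kappa CEB$. In terms of the DT realizations, this changes \eqref{eq:cascade} only by placing $B_oD_0C_i$ in block $(1,2)$ of $\tilde A$, $B_oD_0D_i$ in the first block of $\tilde B$, and $D_oD_0C_i$ in the second block of $\tilde C$. These blocks are unaffected by changes of plant coordinates and by truncation, and $\tilde A$ remains block triangular after the same permutation. Equation \eqref{eq:transfer} now holds up to an additive term independent of $k$, which cancels in Step~2. Appendix~\ref{app:main} therefore gives Schur stability and \eqref{eq:bound} for the DT truncation.

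If $\hat A$ is the state matrix of this truncation, then $\hat A+I$ is invertible. So \eqref{eq:tustin} can be inverted, and the CT state matrix $\kappa^{-1}(\hat A-I)(\hat A+I)^{-1}$ is Hurwitz. Finally, $s\mapsto z$ maps the imaginary axis into the unit circle, so \eqref{eq:bound} holds in CT. \qed

\end{document}
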